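# Limits of boosting against input-dependent mislabeling in multi-class problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the robustness of Eta-Boost.M and its normalized version can be extended within their mislabeling model, where the correct label is changed to each of the other $G-1$ labels with probability $\delta(x)$. Suppose that $G\ge3$, that the correct label is a vote of decision stumps with margin $\gamma$, and that $\delta(x)$ is only known to lie in an interval $[\eta_0,\eta_1]\subset[0,1/G)$ of width $w>0$. For $d$ up to a constant multiple of $\log(1/\gamma)/\log(1/w)$, we construct a problem in which any $d$ features are jointly independent of the observed label. With trees of depth $d$, no booster that sees the features only through its weak hypotheses can then guarantee an error rate below $(G-2+\eta_1)/(G-1)-\varepsilon$. Both the error rate and the order of the depth are sharp. Stumps suffice for the error rate $(G-2+\eta_1)/(G-1)+\varepsilon$, and trees of depth $O(1+\log(1/\gamma)/\log(1/w))$ suffice for the Bayes error plus $\varepsilon$. The constants depend only on $G$ and $\varepsilon$.

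## 1 Introduction

Boosting builds an accurate classifier out of many simple ones [1], and it is well known to be sensitive to wrong labels. One remedy is to model the labeling errors explicitly, as Copas [2] did for binary regression. Takenouchi, Eguchi, Murata and Kanamori [3] carried this out for boosting with $G$ classes. In their model, the correct label of $x$ is changed to each other label with the same probability $\delta(x)<1/G$. They showed that the Bayes rule does not depend on $\delta$, and they derived two algorithms. Normalized Eta-Boost.M corresponds to a constant $\delta$, and Eta-Boost.M to a $\delta$ that is a prescribed function of the posterior distribution.

In this paper, we ask whether boosting can do without a prescribed form of $\delta$. We consider a favorable situation in which the correct label is determined by a vote of decision stumps with margin $\gamma$. If $\delta$ is a known constant, minimizing the normalized Eta-loss gives the Bayes error. We let $\delta(x)$ vary in an interval $[\eta_0,\eta_1]$ of width $w>0$, and we consider all boosters that see the features only through the weak hypotheses they receive. For fixed $G\ge3$ and fixed accuracy $\varepsilon$, the outcome depends on how the depth of the weak hypotheses compares with

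$$D=\frac{\log(1/\gamma)}{\log(1/w)}.$$

- From depth $1$ up to a constant multiple of $D$, the best error rate that can be guaranteed is within $\varepsilon$ of $(G-2+\eta_1)/(G-1)$. This number exceeds $1/2$, however small $\eta_1$ is.
- From a constant multiple of $1+D$ on, the Bayes error can be reached within $\varepsilon$.

The lower bound comes from one explicit problem, in which any few features are exactly independent of the observed label. On this problem, no convex loss prefers any combination of shallow trees to a constant. We also show that a different class of weak hypotheses does not help, unless its size or the precision of the weak learner is quasi-polynomial in $1/\gamma$.

Earlier limits of this kind mostly concern two classes. Long and Servedio [4] showed that constant mislabeling defeats convex potential boosters, and Mansour, Nock and Williamson [5] showed that decision trees remove the failure on their example. For input-dependent binary mislabeling bounded by $\eta_1$, halfspaces can be learned with error rate $\eta_1+\varepsilon$ [6], which is optimal for efficient statistical query algorithms [7]. The value $\eta_1$ is also the limit of efficient black-box boosting under a cryptographic assumption [8]; see also [9]. Thus small mislabeling causes a small error when $G=2$. For three or more classes, [10] proves statistical query lower bounds under constant mislabeling. These rely on singular mislabeling matrices, whereas the matrices in the model of [3] are invertible. To our knowledge, neither the error rate nor the critical depth above has been determined before.

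Our example is related to the fact that an intersection of two majorities is not the sign of a polynomial of low degree. This goes back to Minsky and Papert [11], and the optimal logarithmic bound is due to Sherstov [12]. We need a stronger conclusion, namely independence of a noisy label with a prescribed distribution, and we obtain it by a direct construction. The upper bounds use the rational approximations of Newman [13] in the manner of Beigel, Reingold and Spielman [14], together with the multicalibration algorithm of [15].

## 2 Mislabeling model and boosters

### 2.1 Formulation

Let $X$ be a feature vector in $\mathbb R^n$ and let $Y$ be the observed label in $\mathcal Y=\{1,\dots,G\}$. Except in Section 5.3, we assume $G\ge3$. We write $I_k=I(Y=k)$ and $\pi_k=P(Y=k)$. The mislabeling model, equation (7) of [3], is

$$p_\delta(y|x)=(1-G\delta(x))\,p(y|x)+\delta(x).\tag{1}$$

We take $p(y|x)=I(y=F(x))$ for a rule $F$. Then $F$ is the Bayes rule, and its error rate is

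$$\mathrm{errbd}=P(F(X)\ne Y)=(G-1)\,E\delta(X).$$

Appendix B shows that our example also exists with a logistic $p(y|x)$.

As in [3], a weak hypothesis has the form $h(x,y)=I(y\in f(x))$ with $f(x)\subset\mathcal Y$. Let $\mathcal H_d$ be the class for which $f$ is a decision tree of depth at most $d$, with splits of the form $x_j\ge b$. The class $\mathcal H_1$ contains the decision stumps of [3]. We call $h$ constant if it does not depend on $x$.

**Definition 1.** Let $0<\gamma<1$ and $0\le\eta_0\le\eta_1<1/G$. A problem, that is, a distribution of $(X,Y)$ of the above form, belongs to $\mathcal P(\gamma,\eta_0,\eta_1)$ if there is a convex combination $H$ of members of $\mathcal H_1$ such that, almost surely, $\eta_0\le\delta(X)\le\eta_1$ and

$$H(X,F(X))-H(X,y)\ge\gamma\qquad\text{for all }y\ne F(X).\tag{2}$$

Condition (2) is the margin form of the multi-class weak learning condition [16].

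**Remark 1.** If $\delta\equiv\eta$, the normalized Eta-loss, equation (35) of [3], equals a constant plus $1-G\eta$ times the logistic loss for the correct labels. By (2), that logistic loss has infimum zero on the span of $\mathcal H_1$. Hence the error rate tends to $\mathrm{errbd}$ along every minimizing sequence.

From now on we assume $\eta_0<\eta_1$ and put

$$w=\eta_1-\eta_0,\qquad D=\frac{\log(1/\gamma)}{\log(1/w)},\qquad e_*=1-\frac{1-\eta_1}{G-1}=\frac{G-2+\eta_1}{G-1}.\tag{3}$$

### 2.2 Boosters

**Definition 2.** A booster with class $\mathcal H$ and tolerance $\tau\ge0$ performs a sequence of steps of two kinds.

1. It chooses a function $\phi(x,y)\in[-1,1]$ and receives $E\phi(X,Y)$ within $\tau$.
2. It chooses a function $\phi(x,y,k)\in[-1,1]$. The weak learner returns an $h\in\mathcal H$ for which
$$E\sum_k\phi(X,Y,k)\,h(X,k)\tag{4}$$
is within $\tau$ of its supremum over $\mathcal H$.

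Finally it outputs a classification rule. The functions $\phi$ and the final rule may depend on $x$ only through the values of the weak hypotheses already received.

The booster may be randomized and may know $\gamma,\eta_0,\eta_1$. It need not minimize a loss, and its output need not be a vote. The definition covers the population versions of the $U$-loss algorithms in [3], of boosters with non-convex losses, and of boosters that build branching programs. A guarantee must hold for all admissible answers.

## 3 A problem in which few features carry no information

**Theorem 1.** Let $G\ge3$, $0\le\eta_0<\eta_1<1/G$, $0<\varepsilon\le1$ and $d\ge1$, and suppose that

$$\gamma\le(\varepsilon w/G)^{12Gd}.\tag{5}$$

Then there is a problem in $\mathcal P(\gamma,\eta_0,\eta_1)$ with $X\in\{-1,1\}^n$ and $n\le1/\gamma$ such that

- (i) any $d$ coordinates of $X$ are jointly independent of $Y$;
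- (ii) every constant rule has error rate at least $e_*-\varepsilon$;
- (iii) $\mathrm{errbd}<(G-1)\eta_0+\varepsilon$.

The correct label will be determined by the signs of $G-1$ sums of features. We first balance the labels against one product of these signs at a time. We then place the resulting weights at different magnitudes of the sums, so that each monomial sees only the weights designed for it. Until the last step of the proof we assume $\eta_0=0$, so that $w=\eta_1$.

### 3.1 One product of signs at a time

Let $\mathbf e_k$ be the $k$-th unit vector of $\mathbb R^G$ and let $\mathbf u_k=(1-Gw)\mathbf e_k+w\mathbf 1$. These are the distributions (1) for the correct label $k$ with $\delta=0$ and with $\delta=w$. Put $\zeta=\varepsilon w/(4G^2)$. The distribution of $Y$ will be

$$\pi_1=w-2G(G-1)\zeta,\qquad \pi_k=\frac{1-w}{G-1}+4(k-1)\zeta\quad(2\le k\le G).\tag{6}$$

These numbers sum to one. Each is at least $2\zeta$ and at most $(1-w)/(G-1)+\varepsilon$.

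For $\sigma\in\{-1,1\}^{G-1}$, let $F(\sigma)$ be the position of the first negative sign, and let $F(\sigma)=G$ if there is none. Let $\Sigma_k=\{\sigma:F(\sigma)=k\}$ and $\chi_S(\sigma)=\prod_{l\in S}\sigma_l$.

**Lemma 1.** For every $S\subset\{1,\dots,G-1\}$ there are numbers $a_S(\sigma)$ and $b_S(\sigma)$ such that

$$\sum_\sigma\chi_S(\sigma)\{a_S(\sigma)\mathbf e_{F(\sigma)}+b_S(\sigma)\mathbf u_{F(\sigma)}\}=\pi,\tag{7}$$

and, for $\sigma\in\Sigma_k$,

$$|\Sigma_k|\,a_S(\sigma),\ \ |\Sigma_k|\,b_S(\sigma)\ \in\ [\zeta,\,5/w].\tag{8}$$

*Proof.* Let $l=\max S$, with $l=0$ for the empty set. On $\Sigma_k$, the function $\chi_S$ equals $1$ if $k>l$, equals $-1$ if $k=l$, and takes both values equally often if $k<l$.

We first find $A_k,B_k\in[-2/w,2/w]$ with $\sum_k(A_k\mathbf e_k+B_k\mathbf u_k)=\pi$, such that $A_k,B_k\ge\zeta$ for $k>l$ and $A_k,B_k\le-\zeta$ for $k=l$. Given the $B_k$ and their sum $B$, the equation holds when

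$$A_k=\pi_k-wB-(1-Gw)B_k.\tag{9}$$

If $l=0$, take $B_k=\zeta$ for all $k$. Then $A_k=\pi_k-\zeta\ge\zeta$.

If $l=1$, take $B_1=-\zeta$ and $B_k=1/(G-1)$ for $k\ge2$. Then $B=1-\zeta$, and (6) and (9) give

$$A_1=-2G(G-1)\zeta+\{1-(G-1)w\}\zeta\le-\zeta,\qquad A_k=4(k-1)\zeta+w\zeta\ge\zeta\quad(k\ge2).$$

If $l\ge2$, take $B_k=\zeta$ for $k>l$, $B_l=-\zeta$, and $B_k=0$ for $1<k<l$. Choose $B_1$ so that $wB=(\pi_l+\pi_{l+1})/2$. Since $\pi_{l+1}-\pi_l=4\zeta$, equation (9) gives $A_l\le-\zeta$ and $A_k\ge\zeta$ for $k>l$. Moreover $|B_1|\le1/(2w)+G\zeta\le1/w$.

In all cases $0\le wB\le1$ and $|B_k|\le1/w$, so that $|A_k|\le1+1/w\le2/w$.

Now define, for $\sigma\in\Sigma_k$,

$$|\Sigma_k|\,a_S(\sigma)=\begin{cases}|A_k|,&k\ge l,\\ 3/w+A_k\chi_S(\sigma),&k<l,\end{cases}$$

and define $b_S$ from $B_k$ in the same way. Then (8) holds. The sums of $\chi_Sa_S$ and of $\chi_Sb_S$ over $\Sigma_k$ are $A_k$ and $B_k$, which gives (7). $\square$

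### 3.2 Separation of magnitudes

Let $\mathcal I=\{0,\dots,d\}^{G-1}$ and let $\|\cdot\|$ be the Euclidean norm. We will use discrete log-normal weights, which are familiar from the Stieltjes moment problem. The next estimate does not depend on $d$, and this is what makes the depth logarithmic.

**Lemma 2.** For $0<\lambda\le1/(12G)$, the matrix $K=(\lambda^{\|i-j\|^2})_{i,j\in\mathcal I}$ is invertible, and

$$\|K^{-1}v-v\|_\infty\le12G\lambda\|v\|_\infty\qquad\text{for all }v\in\mathbb R^{\mathcal I}.$$

*Proof.* The diagonal entries equal one. In each row, the other entries sum to at most

$$\Big(1+\frac{2\lambda}{1-\lambda}\Big)^{G-1}-1\le e^{3G\lambda}-1\le6G\lambda\le\frac12.$$

The Neumann series for $K^{-1}$ gives the assertion. $\square$

### 3.3 Proof of Theorem 1

*The weights.* Put $R=G/(\varepsilon w)>G^2$. Choose an odd integer $L\in[R^{12}/4,R^{12}/2]$, and put $\lambda=L^{-1/2}$ and $m=L^d$. Since $R^4\ge3^7G$,

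$$\lambda\le2R^{-6}\le\frac{\varepsilon w^2}{480G^3}=\frac{\zeta w}{120G}.\tag{10}$$

For $j\in\mathcal I$, let $S(j)=\{l:j_l\text{ is odd}\}$. For each $\sigma$, define $\tilde a(\sigma,\cdot)$ and $\tilde b(\sigma,\cdot)$ by

$$\sum_iK_{ji}\,\tilde a(\sigma,i)=a_{S(j)}(\sigma),\qquad\sum_iK_{ji}\,\tilde b(\sigma,i)=b_{S(j)}(\sigma)\qquad(j\in\mathcal I).\tag{11}$$

By Lemma 2, (8) and (10), for $\sigma\in\Sigma_k$ we have

$$|\Sigma_k|\,\tilde a(\sigma,i)\ge\zeta-60G\lambda/w\ge\zeta/2,$$

and likewise for $\tilde b$. Thus

$$P(\sigma,i,y)=\lambda^{\|i\|^2}\{\tilde a(\sigma,i)\,\mathbf e_{F(\sigma)}(y)+\tilde b(\sigma,i)\,\mathbf u_{F(\sigma)}(y)\}\tag{12}$$

is a positive measure.

*The moments.* Put $t_l=\sigma_lL^{i_l}$ and $t^j=\prod_lt_l^{j_l}$. Since $L=\lambda^{-2}$,

$$t^j\lambda^{\|i\|^2}=\chi_{S(j)}(\sigma)\,\lambda^{-\|j\|^2}K_{ji}.$$

Summing over $i$ with (11), and then over $\sigma$ with (7), we obtain

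$$\sum_{\sigma,i}t^j\,P(\sigma,i,y)=\lambda^{-\|j\|^2}\pi_y\qquad(j\in\mathcal I,\ y\in\mathcal Y).\tag{13}$$

The case $j=0$ shows that $P$ is a probability distribution under which $Y$ has distribution $\pi$. This proves (ii).

*The features.* Let $X$ consist of $G-1$ blocks of $m$ signs. Given $(\sigma,i,Y)$, draw the blocks independently, the $l$-th uniformly among the strings with sum $t_l$. Such strings exist because $t_l$ and $m$ are odd and $|t_l|\le m$.

Fix $s\le d$ coordinates of the $l$-th block, and prescribe the value $1$ on $s_+$ of them and $-1$ on the other $s_-$. The conditional probability of these values is

$$\frac{((m+t_l)/2)_{s_+}\,((m-t_l)/2)_{s_-}}{(m)_s},$$

where $(z)_s=z(z-1)\cdots(z-s+1)$. This is a polynomial of degree $s$ in $t_l$, as in the symmetrization argument of [11]. Hence, for any event $A$ determined by $d$ coordinates of $X$, the probability $P(A\mid\sigma,i,Y)$ is a fixed linear combination of the monomials $t^j$, $j\in\mathcal I$. By (13), $P(A,Y=y)$ is proportional to $\pi_y$. This proves (i).

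*The mislabel probability.* The vector $X$ determines $(\sigma,i)$. By (12), the distribution of $Y$ given $X$ has the form (1), with correct label $F(\sigma)$ and

$$\delta=w\,\frac{\tilde b(\sigma,i)}{\tilde a(\sigma,i)+\tilde b(\sigma,i)}\in[0,w].$$

The case $j=0$ of (11) gives $E\delta=w\sum_\sigma b_\emptyset(\sigma)=wG\zeta$. Therefore $\mathrm{errbd}\le G\zeta<\varepsilon$, which is (iii).

*The margin.* For each coordinate of the $l$-th block, take the stump that returns $\{l\}$ when the coordinate is $-1$ and $\mathcal Y\setminus\{l\}$ otherwise. Give it weight $\omega_l/m$, where $\omega_l$ is proportional to $(2m)^{-l}$ and $\sum_l\omega_l=1$. The resulting convex combination satisfies

$$H(x,l)-H(x,G)=-\omega_lt_l/m\qquad(l<G).$$

Suppose that $F(\sigma)=k<G$. This difference is negative for $l<k$, at least $\omega_k/m$ for $l=k$, and at most $\omega_l\le\omega_k/(2m)$ for $l>k$. If $F(\sigma)=G$, it is at most $-\omega_l/m$ for every $l$. Since $\omega_1\ge1/2$, the margin is at least

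$$\omega_{G-1}/(2m)\ge(2m)^{-G}\ge R^{-12Gd}\ge\gamma.$$

Also $n=(G-1)m\le(2m)^G\le1/\gamma$.

*The case $\eta_0>0$.* Apply the construction to the interval $[0,\bar w]$, where $\bar w=w/(1-G\eta_0)$. This is possible because $w\le\bar w<1/G$. Then, independently of everything else, replace the label by a uniform one with probability $G\eta_0$. Property (i) is preserved. The mislabel probability $\bar\delta$ becomes $\eta_0+(1-G\eta_0)\bar\delta\in[\eta_0,\eta_1]$, which gives (iii). Every label now has probability at most

$$\eta_0+(1-G\eta_0)\frac{1-\bar w}{G-1}+\varepsilon=\frac{1-\eta_1}{G-1}+\varepsilon,$$

which gives (ii). $\square$

## 4 Lower bounds for boosting

### 4.1 Convex losses

Let $\ell(z,y)$ be a loss for the score vector $z\in\mathbb R^G$. We call it strictly convex modulo shifts if it is unchanged when a multiple of $\mathbf 1$ is added to $z$ and is strictly convex on $\{z:\sum_kz_k=0\}$.

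**Theorem 2.** Consider the problem of Theorem 1, and let $\ell$ be convex in $z$. For every $H$ in the linear span of $\mathcal H_d$, the constant vector $\bar H=EH(X,\cdot)$ satisfies

$$E\ell(H(X,\cdot),Y)\ge E\ell(\bar H,Y).$$

If $\ell$ is strictly convex modulo shifts, every minimizer over the span gives an almost surely constant rule, whose error rate is at least $e_*-\varepsilon$.

*Proof.* The indicator of a leaf depends on at most $d$ coordinates. Hence (i) gives $E[H(X,\cdot)\mid Y=y]=\bar H$ for every $y$, and the inequality follows from Jensen's inequality given $Y$. In the strict case, equality forces $H(X,\cdot)-\bar H$ to be almost surely a multiple of $\mathbf 1$. $\square$

**Remark 2.** Both Eta-losses of [3] are strictly convex modulo shifts. Up to a constant, the normalized Eta-loss with $\eta<1/G$ is

$$(1-G\eta)\log\sum_ke^{z_k}+\eta\sum_kz_k-z_y.$$

The loss of Eta-Boost.M is $b(z)-z_y$, where $\sum_kU_\eta(z_k-b(z))$ is held constant and $U_\eta(s)=(1-\eta)e^s+\eta s$ with $0\le\eta<1$. Since $U_\eta$ is increasing and strictly convex, $b((z+z')/2)<(b(z)+b(z'))/2$ unless $z-z'$ is a multiple of $\mathbf 1$. Thus no tuning of $\eta$ avoids Theorem 2.

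### 4.2 General boosters and general weak hypotheses

**Theorem 3.** Assume the conditions of Theorem 1, and let $n$ be the dimension given there.

(a) On the problem of Theorem 1, there is a weak learner for $\mathcal H_d$ of tolerance zero with which every booster has error rate at least $e_*-\varepsilon$, after any number of steps.

(b) Let $M$ be a positive integer. Let $\mathcal H$ be any class of weak hypotheses on $\{-1,1\}^{nM}$ that contains the constants and satisfies

$$G^3|\mathcal H|\le\tau^2M^{d+1}.$$

Then the same conclusion holds for some problem in $\mathcal P(\gamma,\eta_0,\eta_1)$ satisfying (iii), and some weak learner for $\mathcal H$ of tolerance $\tau$.

*Proof.* As long as the booster has received only constant hypotheses, $\phi$ does not depend on $x$. With $\bar\phi_k=E\phi(Y,k)$, the objective (4) is then

$$\sum_k\bar\phi_k\,Eh(X,k)+\sum_{k,y}\phi(y,k)\,\mathrm{Cov}(h(X,k),I_y).\tag{14}$$

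The first sum is maximized by the constant hypothesis $h(x,k)=I(\bar\phi_k>0)$. If the second sum is at most $\tau$ for all $h$ and $\phi$, the weak learner may return this constant. By induction the final rule is constant, and (ii) applies. In case (a), the second sum vanishes by (i).

For (b), we hide the features as in the pattern matrix method [17]. Divide the $nM$ coordinates of a new vector $X'$ into $n$ groups of size $M$. For each $s\le n$, choose a coordinate $j_s$ of the $s$-th group and a sign $z_s$, all uniformly and independently. Given these choices, put $X'_{j_s}=z_sX_s$ and fill the remaining coordinates with independent uniform signs. Each resulting problem is in $\mathcal P(\gamma,\eta_0,\eta_1)$ and satisfies (ii) and (iii).

Let $c_{S,y}=\mathrm{Cov}(\chi_S(X),I_y)$ for $S\subset\{1,\dots,n\}$. Then $c_{S,y}=0$ for $|S|\le d$. The Cauchy–Schwarz inequality gives $c_{S,y}^2\le\pi_y$, so that $\sum_yc_{S,y}^2\le1$. For a function $g=\sum_T\hat g(T)\chi_T$ with values in $[-1,1]$,

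$$\mathrm{Cov}(g(X'),I_y)=\sum_{|S|>d}\hat g(\{j_s:s\in S\})\,\chi_S(z)\,c_{S,y}.$$

Averaging the square over $z$ removes the cross terms. A fixed set $T$ is contained in $\{j_1,\dots,j_n\}$ with probability at most $M^{-|T|}$. By Parseval's identity, the average of $\sum_y\mathrm{Cov}(g(X'),I_y)^2$ over the choices is therefore at most $M^{-d-1}$. Hence some choice satisfies

$$\sum_{h\in\mathcal H}\sum_{k,y}\mathrm{Cov}(h(X',k),I_y)^2\le G|\mathcal H|M^{-d-1}\le\tau^2/G^2.$$

For this choice, the second sum in (14) is at most $\tau$ by the Cauchy–Schwarz inequality. $\square$

The weak learner in (a) is a natural one: it optimizes exactly and does not split when a split brings no gain.

In (b), fix $G,\varepsilon,\eta_0,\eta_1$, and take $M=\lceil1/\gamma\rceil$ and the largest $d$ allowed by (5). Then, in dimension at most $2/\gamma^2$, a guarantee below $e_*-\varepsilon$ requires

$$|\mathcal H|/\tau^2\ge\exp\{\Omega(\log^2(1/\gamma))\}\qquad(\gamma\to0).\tag{15}$$

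## 5 Sharpness of the lower bounds

### 5.1 Covariance and error rate

Let $\mathcal G_d$ be the set of products of at most $d$ trees of depth at most one with values in $\{-1,1\}$. It contains the constants and is closed under negation, and each of its members is a tree of depth at most $d$. Define

$$\rho_d=\sup_{g\in\mathcal G_d,\ k\in\mathcal Y}|\mathrm{Cov}(g(X),I_k)|,\qquad\Lambda_d=8G(2/\gamma)^{d+1}.$$

**Lemma 3.** Every problem in $\mathcal P(\gamma,\eta_0,\eta_1)$ satisfies

$$1-\max_k\pi_k\le\beta+\Lambda_d\rho_d$$

in each of the following cases:

- (a) $d=1$ and $\beta=e_*$;
- (b) $d=2\lceil D\rceil+2$ and $\beta=\mathrm{errbd}+10G\sqrt w$;
- (c) $d=4\lceil\log_2(1/\gamma)\rceil+4$ and $\beta=\mathrm{errbd}$.

*Proof.* Number the labels so that $\pi_1\ge\dots\ge\pi_G$, and write $H_k=H(X,k)$ for the function in (2). Each $2H_k-1$ and each $H_j-H_k$ is a convex combination of members of $\mathcal G_1$. Let $Q$ be a polynomial of degree at most $d$ in the differences $H_j-H_k$, and let $\|Q\|_1$ be the sum of the absolute values of its coefficients. Expanding the products gives

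$$|\mathrm{Cov}(Q,I_k)|\le\|Q\|_1\rho_d.\tag{16}$$

Put $\mu_k=E[(1-G\delta)I(F=k)]=\pi_k-E\delta$. These numbers are nonincreasing in $k$, and

$$1-\pi_1-\mathrm{errbd}=\sum_{k\ge2}\mu_k\le(G-1)\mu_2.\tag{17}$$

(a) Let $\Delta_k=E[H(X,F(X))-H_k]\ge0$. By (2), $\sum_k\Delta_k\ge(G-1)\gamma$. Each wrong label has conditional probability at most $\eta_1$, so

$$\sum_k\pi_k\Delta_k-\sum_k\mathrm{Cov}(H_k,I_k)=E[H(X,F(X))-H(X,Y)]\le\eta_1\sum_k\Delta_k.$$

Thus $(\pi_G-\eta_1)\sum_k\Delta_k\le G\rho_1/2$, which implies $\pi_G\le\eta_1+\rho_1/\gamma$. The assertion follows from $\pi_1\ge(1-\pi_G)/(G-1)$.

(b) Put $r=\lceil D\rceil$, $s=\frac12\sqrt{\max(w,\gamma)}$, and $a_l=\max(w^l,\gamma)$ for $0\le l\le r$. Define

$$\psi(t)=\sum_{l=0}^r\frac{a_lt}{a_l^2+t^2},\qquad Z(t)=\prod_{l=0}^r(a_l^2+t^2)\ge\gamma^{2r+2}.$$

The function $\psi$ is odd. For $t>0$, its $l$-th term is at most $\min(a_l/t,\,t/a_l,\,1/2)$, and $a_l=w^l$ for $l<r$. Hence $|\psi|\le2/(1-w)+1/2\le4$ everywhere. The $a_l$ run from $1$ to $\gamma$ with consecutive ratios at least $4s^2$. Thus every $t\in[\gamma,1]$ is within a factor $1/(2s)$ of some $a_l$, and so $\psi(t)\ge s$.

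Since $\psi Z$ is odd, we can choose $j,k$ with $\{j,k\}=\{1,2\}$ so that $t=H_j-H_k$ satisfies $E[\psi(t)Z(t)]\le0$. The polynomial $Q=(\psi-s)Z$ has degree $2r+2$, and $\|Q\|_1\le(r+3)2^r\le4^{r+1}$. It is nonnegative when $F=j$ and is at least $-5Z$ everywhere. Moreover $EQ\le-sEZ$.

By (1), $p_\delta(j|x)-\eta_0=(1-G\delta)I(F=j)+(\delta-\eta_0)$, where $0\le\delta-\eta_0\le w$. Therefore

$$\mathrm{Cov}(Q,I_j)=E[Q\,(I_j-\eta_0)]-(\pi_j-\eta_0)EQ\ge\{s(\pi_j-\eta_0)-5w\}EZ.$$

Together with (16), this gives

$$\mu_2\le\pi_j-\eta_0\le\frac{5w}{s}+\frac{4^{r+1}\rho_d}{s\gamma^{2r+2}}\le10\sqrt w+(2/\gamma)^{d+1}\rho_d.$$

The assertion follows from (17).

(c) Put $r=\lceil\log_2(1/\gamma)\rceil$ and $N(t)=\prod_{l=0}^r(t+2^{-l})^2$. For $t\ge0$, each factor of $N(-t)$ is at most the corresponding factor of $N(t)$. For $t\in[\gamma,1]$, some $l$ satisfies $2^{-l}\le t\le2^{1-l}$, and hence $N(-t)\le N(t)/9$. With $t=H_2-H_1$ and $t'=H_2-H_3$, let

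$$Q=N(t)N(t')-N(-t)N(t')-N(t)N(-t').$$

This polynomial has degree $d$, and $\|Q\|_1\le3\cdot2^d$. We have $Q\ge\frac79\gamma^d$ when $F=2$, and $Q\le0$ when $F\in\{1,3\}$.

Choose $\theta\in[0,1]$ with $\pi_2=\theta\pi_1+(1-\theta)\pi_3$, and put $V=I_2-\theta I_1-(1-\theta)I_3$. Then $EV=0$. The coefficients of $V$ sum to zero, so the additive term of (1) cancels:

$$E[V|X]=(1-G\delta)\{I(F=2)-\theta I(F=1)-(1-\theta)I(F=3)\}.$$

Consequently,

$$\tfrac79\gamma^d\mu_2\le E[QV]=\mathrm{Cov}(Q,V)\le6\cdot2^d\rho_d.$$

Thus $\mu_2\le8(2/\gamma)^d\rho_d$, and (17) completes the proof. $\square$

### 5.2 Attainable error rates

**Theorem 4.** Let $(d,\beta)$ be as in any case of Lemma 3, and let $0<\varepsilon\le1$. Suppose that for each $g\in\mathcal G_d$ and each $k$, the class $\mathcal H$ contains an $h$ with $h(\cdot,k)=(1+g)/2$. This holds for $\mathcal H_{d'}$ whenever $d'\ge d$. Then there is a booster with error rate at most $\beta+\varepsilon$ on every problem in $\mathcal P(\gamma,\eta_0,\eta_1)$. Its number of steps and its inverse tolerance are $(\Lambda_d/\varepsilon)^{O(G)}$.

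The booster and the proof are given in Appendix A. On a cube of dimension $n'$, we have $|\mathcal G_d|\le(2n'+2)^d$. Hence case (c) shows that the order of the exponent in (15) is optimal. For trees we obtain the following summary.

**Corollary 1.** For $G\ge3$ and $0<\varepsilon\le1$, put

$$c=\frac{1}{12G\{1+\log(G/\varepsilon)\}},\qquad C=8\log_2(20G/\varepsilon).$$

If $1\le d\le cD$, the best error rate that a booster with class $\mathcal H_d$ can guarantee on $\mathcal P(\gamma,\eta_0,\eta_1)$ is within $\varepsilon$ of $e_*$. If $d\ge C(1+D)$, some booster with class $\mathcal H_d$ attains $\mathrm{errbd}+\varepsilon$ on every problem in this class.

*Proof.* Since $\log(1/w)>1$, the condition $d\le cD$ implies (5). The first assertion follows from Theorem 3(a) and case (a) of Theorem 4.

For the second assertion, use case (b) with accuracy $\varepsilon/2$ if $10G\sqrt w\le\varepsilon/2$. Otherwise $\log_2(1/\gamma)\le2D\log_2(20G/\varepsilon)$, and case (c) applies. $\square$

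### 5.3 Comparison with the binary case

For $G=2$, formula (3) gives $e_*=\eta_1$, the value found in [6, 7, 8]. Shallow weak hypotheses are therefore much less effective with three classes than with two. For reaching the Bayes error, the comparison is reversed. The proof of Lemma 3(c) uses a third label to cancel $\delta(x)$, and with two labels logarithmic depth is not enough. The next remark is a simple counterpart of the lower bound for conjunctions in [18].

**Remark 3.** Let $G=2$, $\eta_0=0$ and $m\ge2$. There is a problem with margin $1/(2m-1)$ in which any $\lfloor c_0\sqrt m\rfloor$ features are independent of $Y$, and every constant rule has error rate at least $\mathrm{errbd}+\eta_1/4$. Here $c_0>0$ is an absolute constant.

*Proof.* By [19], every polynomial that approximates the indicator of $\mathbf 1\in\{-1,1\}^m$ uniformly within $1/3$ has degree greater than $c_0\sqrt m$. Linear programming duality gives distributions $P_+$ and $P_-$ with equal marginals on any $\lfloor c_0\sqrt m\rfloor$ coordinates, such that $P_+(\mathbf 1)\ge2/3$ and $P_-(\mathbf 1)=0$.

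Add to each of them the restriction of $P_+$ to $\{x\ne\mathbf 1\}$, and normalize. The resulting distributions $P_1$ and $P_2$ still have equal marginals. They satisfy $P_1(\mathbf 1)\ge1/2$, $P_2(\mathbf 1)=0$, and $P_1\le2P_2$ elsewhere.

Let $\pi_1=\eta_1/2$, and let $X$ have distribution $P_y$ given $Y=y$. Then (1) holds with $\delta\le\eta_1$, where $F(x)=1$ only at $x=\mathbf 1$. The best constant rule has error rate $\eta_1/2$, while $\mathrm{errbd}\le\eta_1/4$. The margin is given by $H(x,1)-H(x,2)=(\sum_jx_j-m+1)/(2m-1)$. $\square$

## 6 Conclusions

We determined how far boosting can be made robust to an unknown input-dependent mislabel probability in the model of [3], for $G\ge3$ and correct labels given by a vote of stumps with a margin. The Bayes rule does not depend on $\delta$, but the attainable error rate does. Once $\delta(x)$ may vary in an interval of width $w$, the optimal guarantee stays near $(G-2+\eta_1)/(G-1)$ until the depth reaches the order of $\log(1/\gamma)/\log(1/w)$. A restriction on the form of $\delta$, such as those behind the two Eta-Boost.M algorithms, is therefore necessary for boosting stumps at small margins.

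Our lower bounds concern convex losses and boosters in the sense of Definition 2. They do not cover algorithms that examine the feature vectors directly, and we do not know whether the same error rate limits all efficient algorithms. We have also not optimized the dependence of $c$ and $C$ on $G$ and $\varepsilon$.

## Appendix A: A booster attaining the upper bounds

We prove Theorem 4 with a version of the algorithm in [15]. Put

$$1/\alpha=\lceil(4\Lambda_d+4)/\varepsilon\rceil,\qquad J=(1+1/\alpha)^G,\qquad\tau=\alpha/(7J).$$

The booster maintains a function $v(x)$ with values in the grid $\{0,\alpha,\dots,1\}^G$, which has $J$ points. For a grid point $z$, let $C_z=\{x:v(x)=z\}$.

1. Set $v=0$.
2. For each grid point $z$ and each label $k$, do the following.
   - (a) Put $\phi(x,y)=I(x\in C_z)\{I(y=k)-z_k\}$. Call the weak learner with $\phi$ as the coefficient of $h(\cdot,k)$ in (4), and with zero as the other coefficients. Put $g=2h(\cdot,k)-1$.
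   - (b) Estimate $\Gamma=E[\phi g]-\alpha P(C_z)$ within $2\tau$.
   - (c) If the estimate is at least $3\tau$, replace $v_k$ on $C_z$ by $v_k+\alpha g$, clipped to $[0,1]$, and restart step 2.
3. Output the rule $\arg\max_kv_k(x)$.

The quantity $E\sum_k(I_k-v_k(X))^2$ starts at one. At an update we have $\Gamma\ge\tau$, so it decreases by at least

$$2\alpha E[\phi g]-\alpha^2P(C_z)\ge2\alpha\tau.$$

There are therefore at most $1/(2\alpha\tau)$ updates. Each pass through step 2 takes at most $3GJ$ steps, which gives the stated cost.

At termination, $\Gamma<5\tau$ for all $z$ and $k$. The guarantee of the weak learner gives $E[\phi g']\le E[\phi g]+2\tau$ for every $g'\in\mathcal G_d$. Since $\mathcal G_d$ is closed under negation, on each cell of positive probability we obtain

$$\big|E[g'(X)(I_k-z_k)\mid C_z]\big|\le\xi_z:=\alpha+7\tau/P(C_z)\qquad(g'\in\mathcal G_d).$$

Taking $g'=1$ shows that $z_k$ is within $\xi_z$ of $P(Y=k\mid C_z)$. It follows that $\rho_d\le2\xi_z$ for the problem conditioned on $C_z$. It also follows that the output is within $2\xi_z$ of the best constant rule on that cell.

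The conditioned problem belongs to $\mathcal P(\gamma,\eta_0,\eta_1)$. Let $\beta_z$ be its value of $\beta$. By Lemma 3, the conditional error rate is at most $\beta_z+(2\Lambda_d+2)\xi_z$. Finally,

$$\sum_zP(C_z)\beta_z=\beta,\qquad\sum_zP(C_z)\xi_z\le\alpha+7J\tau=2\alpha.$$

Hence the error rate is at most $\beta+\varepsilon$. $\square$

## Appendix B: The example with a logistic posterior

The algorithms of [3] model $p(y|x)$ by a logistic distribution. We show that properties (i)–(iii) of Theorem 1 can also be obtained with

$$p(y|x)=p_\kappa(y|x)=\frac{\exp(\kappa H(x,y))}{\sum_k\exp(\kappa H(x,k))}$$

for every sufficiently large $\kappa$, where $H$ is the vote of stumps in Section 3.3.

First let $\eta_0=0$. The vector $p_\kappa(\cdot|x)$ depends only on $(\sigma,i)$, and it tends to $\mathbf e_{F(\sigma)}$ as $\kappa\to\infty$. In (12), replace $\mathbf e_{F(\sigma)}$ by $p_\kappa$ and $\mathbf u_{F(\sigma)}$ by $(1-Gw)p_\kappa+w\mathbf 1$. Choose one $\sigma^{(k)}\in\Sigma_k$ for each $k$. Regard the $G|\mathcal I|$ numbers $\tilde a(\sigma^{(k)},i)$ as unknowns, and keep all other weights fixed.

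Then (13) is a square linear system. In the limit $\kappa\to\infty$, its matrix is block diagonal, and each block is an invertible diagonal matrix times $K$. For large $\kappa$ the system therefore has a unique solution, which tends to the original one and so is positive. The resulting problem has the form (1) with $p=p_\kappa$ and $0\le\delta\le w$. Properties (i) and (ii) follow from (13) as before.

The last step of Section 3.3 extends this to $\eta_0>0$. The joint distribution converges to that of Theorem 1, so the strict inequality (iii) holds for the Bayes error when $\kappa$ is large. $\square$

## References

[1] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55, 1997.

[2] J. B. Copas. Binary regression models for contaminated data. *Journal of the Royal Statistical Society, Series B*, 50, 1988.

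[3] T. Takenouchi, S. Eguchi, N. Murata and T. Kanamori. Robust boosting algorithm against mislabeling in multi-class problems. *Neural Computation*, 20, 2008.

[4] P. M. Long and R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78, 2010.

[5] Y. Mansour, R. Nock and R. C. Williamson. Random classification noise does not defeat all convex potential boosters irrespective of model choice. *ICML*, 2023.

[6] I. Diakonikolas, T. Gouleakis and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*, 2019.

[7] R. Nasser and S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. *COLT*, 2022.

[8] I. Diakonikolas, R. Impagliazzo, D. Kane, R. Lei, J. Sorrell and C. Tzamos. Boosting in the presence of Massart noise. *COLT*, 2021.

[9] A. T. Kalai and R. A. Servedio. Boosting in the presence of noise. *Journal of Computer and System Sciences*, 71, 2005.

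[10] I. Diakonikolas, M. Ma, L. Ren and C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413, 2025.

[11] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[12] A. A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM Journal on Computing*, 42, 2013.

[13] D. J. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 11, 1964.

[14] R. Beigel, N. Reingold and D. Spielman. PP is closed under intersection. *Journal of Computer and System Sciences*, 50, 1995.

[15] Ú. Hébert-Johnson, M. P. Kim, O. Reingold and G. N. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.

[16] I. Mukherjee and R. E. Schapire. A theory of multiclass boosting. *Journal of Machine Learning Research*, 14, 2013.

[17] A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40, 2011.

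[18] S. Chen, F. Koehler, A. Moitra and M. Yau. Classification under misspecification: halfspaces, generalized linear models, and evolvability. *NeurIPS*, 2020.

[19] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.
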